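# Lower bounds for TGV-regularized variational data assimilation for Burgers' equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an initial condition with bounded amplitude and variation can be reconstructed from $N$ cell averages of the entropy solution of the unforced inviscid Burgers equation, taken on a square space–time grid with independent standard Gaussian errors. Up to logarithms, the best worst-case $L^p$ error, $1\le p<\infty$, is $N^{-\min\{1/3,\,1/(2p)\}}$. It is attained by minimizing the total generalized variation (TGV) under multiscale constraints. We then show that TGV-regularized 4D-VAR, posed with exact dynamics, a fixed bounded background and scalar covariances, misses this rate for every $p>1$. For each large $N$ we construct a piecewise affine initial condition for which, with high probability, all global minimizers have error at least $N^{-1/(2p+1)}$ up to logarithms, simultaneously for all values of the regularization parameters. In $L^2$ this is $N^{-1/5}$, against the optimal $N^{-1/4}$.

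## 1. Introduction

Variational data assimilation (4D-VAR) estimates the initial state of a dynamical system by a least squares fit to observations and to a background state. Since quadratic penalties smear fronts, total variation (TV) regularization was proposed in [4]. De los Reyes and Loayza [9] replaced it by the second-order total generalized variation of [3]. For the inviscid Burgers equation they considered a discretization of
$$
\min_u\ J_o(u)+\nu J_b(u)+\mathcal R_{\alpha,\beta}(u), \tag{1}
$$
where $J_o$ is the observation misfit, $J_b$ the background misfit and $\mathcal R_{\alpha,\beta}$ the TGV functional. They interpreted the solution as a maximum a posteriori (MAP) estimator, proposed a Newton-type method, and found numerically that well-tuned TGV reconstructs the initial condition better than TV. Further regularizers for conservation laws are tested in [17].

This raises the question of how much more accuracy is available, and whether it can be reached by tuning (1) or solving it more exactly. The theory we know of does not answer it. For conservation laws, the initial data compatible with an exact final profile are characterized in [6], and well-posedness of the Bayesian problem is studied in [8, 13]. Rates for the initial condition are known for the two-dimensional Navier–Stokes equations [15], where there are no shocks. In one-dimensional regression, TV-penalized least squares has the optimal $L^2$ rate over functions of bounded variation [12], so one might expect (1) to be optimal too.

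In this paper we show that it is not, and we determine the optimal exponent. Let $\varepsilon=\sigma/\sqrt N$, where $\sigma^2$ is the variance of each of the $N$ observations. In the model of Section 2, the worst-case errors over a fixed, sufficiently large ball of $BV$ functions bounded by one are as follows, up to logarithms.

| | $L^p$ error, $1\le p<\infty$ | $p=2$, $\sigma=1$ |
|---|---|---|
| Any method (Theorem 1) | at least $\varepsilon^{\min\{2/3,\,1/p\}}$ | $N^{-1/4}$ |
| TGV with multiscale constraints (Theorem 2) | at most $\varepsilon^{\min\{2/3,\,1/p\}}$ | $N^{-1/4}$ |
| Problem (1), any $\alpha,\beta,\nu$ (Theorem 3) | at least $\varepsilon^{2/(2p+1)}$ | $N^{-1/5}$ |

The last line is the main result. It concerns (1) with the exact entropy solution in place of the finite difference scheme of [9], a deterministic background, and covariances that are multiples of the identity. It holds even if the parameters are chosen with knowledge of both the data and the true solution. The example depends on $\varepsilon$ and $p$. It has a bounded number of affine pieces, so it is the kind of function for which TGV was designed.

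The closest earlier result is that of del Álamo and Munk [10]. For one-dimensional linear problems that have a wavelet–vaguelette decomposition and smooth by $k$ derivatives, they obtain the exponent $\min\{2/(3+2k),\,2/(p(1+2k))\}$. The Burgers exponent is not of this form: it corresponds to $k=0$ for $p\le3/2$ and to $k=1/2$ for $p\ge2$. Minimizing a regularizer under multiscale constraints is an idea we take from [10, 14]. Here the test regions have to follow the unknown characteristics.

The heuristic behind Theorem 3 is the following. An oscillation of height one and width $s$ next to a shock is absorbed in a time of order $s$, so it contributes only $s^2$ to the misfit. It is recovered only if the regularizer charges less than $s^2$ for it. An oscillation of small height $A$ lives for the longer time $s/A$. Such a weak regularizer therefore lets the minimizer fit the noise throughout the domain, with $A\approx\varepsilon^2/s^2$. Balancing $s^{1/p}$ against $\varepsilon^2/s^2$ gives the exponent. The difficulty is that (1) is nonconvex and TGV is nonlocal. We therefore work with explicit competitors instead of optimality conditions.

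Section 2 fixes the model. Section 3 contains estimates for the state equation and the noise. The optimal rates are obtained in Section 4, and the lower bound for (1) in Section 5.

## 2. Observation model and MAP estimation

Let $\Omega=(0,1)$. We extend $u\in BV(\Omega)$ by zero and write $U(x)=\int_{-\infty}^xu$ for its primitive. The entropy solution of $y_t+(y^2/2)_x=0$, $y(\cdot,0)=u$, is given by the Hopf–Lax formula
$$
y_u=\partial_xY_u,\qquad Y_u(x,t)=\min_{\xi\in\mathbb R}\Big\{U(\xi)+\frac{(x-\xi)^2}{2t}\Big\}. \tag{2}
$$
Its restriction to $\Omega$ satisfies homogeneous Dirichlet conditions in the sense of [1].

Let $n$ be a power of two, $N=n^2$, $h=1/n$, $I_i=((i-1)h,ih)$ and $t_j=jh$. If $u^\dagger$ is the true initial condition, the observations are
$$
z=\mathcal G(u^\dagger)+\eta,\qquad \mathcal G(u)_{ij}=\frac1h\int_{I_i}y_u(x,t_j)\,dx,\qquad 1\le i,j\le n.
$$
The $\eta_{ij}$ are independent centered Gaussians of known variance $\sigma^2$, with $1\le\sigma\le\sqrt n$. We put
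$$
\varepsilon=\sigma h\in[h,\sqrt h],\qquad L=\log n .
$$
For arrays, let $\langle f,g\rangle=h^2\sum f_{ij}g_{ij}$, $\|g\|^2=\langle g,g\rangle$ and $|g|_1=h^2\sum|g_{ij}|$. For an index set $S$, let $|S|=h^2\#S$. Then $\langle\eta,g\rangle$ has variance $\varepsilon^2\|g\|^2$.

The true initial condition belongs to
$$
\mathcal U_M=\{u\in BV(\Omega):\ |u|\le1,\ |Du|(\Omega)\le M\}.
$$
Given a deterministic background $u^b$ and parameters $\alpha,\beta>0$, $\nu\ge0$, the cost in (1) is $J=J_o+\nu J_b+\mathcal R_{\alpha,\beta}$, where
$$
J_o(u)=\tfrac12\|\mathcal G(u)-z\|^2,\qquad J_b(u)=\tfrac12\|u-u^b\|_{L^2(\Omega)}^2,
$$
$$
\mathcal R_{\alpha,\beta}(u)=\inf_{w\in BV(\Omega)}\ \alpha|Du-w|(\Omega)+\beta|Dw|(\Omega). \tag{3}
$$
Thus $J/\varepsilon^2$ is the MAP functional with the correct observation covariance $\sigma^2\mathbb I$. The functional (3) is a seminorm. By mollification, its infimum may be taken over Lipschitz functions $w$.

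**Definition 1.** Let the admissible set $\mathcal A$ be either $BV(\Omega)$ or $\{u\in BV(\Omega):|u|\le1\}$. An *approximate minimizer* is a function $u\in\mathcal A$ with $J(u)\le\inf_{\mathcal A}J+\varepsilon^2$.

The letters $c,C$ denote positive absolute constants unless a dependence is indicated. We always take $n$ large, with a threshold that may depend on $p$ but not on $\sigma$, $u^b$, $\alpha$, $\beta$ or $\nu$.

## 3. Estimates for the state equation and the noise

### 3.1. Properties of the state

We call a minimizer $\xi$ in (2) a *foot* of $(x,t)$. We use the following classical facts [7].

- Feet are nondecreasing in $x$, and $y_u(x,t)=(x-\xi)/t$ for almost every $x$.
- Every foot satisfies $u(\xi-)\le(x-\xi)/t\le u(\xi+)$.
- Solutions contract in $L^1$: $\|y_{u_1}(t)-y_{u_2}(t)\|_{L^1(\mathbb R)}\le\|u_1-u_2\|_{L^1(\mathbb R)}$.

Directly from (2), we also have $|Y_{u_1}-Y_{u_2}|\le\sup|U_1-U_2|$, and every foot satisfies
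$$
\frac{(x-\xi)^2}{2t}\le U(x)-U(\xi). \tag{4}
$$
The first lemma localizes Oleinik's estimate and the scaling argument of [2].

**Lemma 1.** *Let $I\subset I'$ be compact intervals such that all feet of points of $I\times(0,T]$ lie in $I'$. For $0<t\le t'\le T$, the variation of $y_u(\cdot,t)$ on $I$ is at most $2|I'|/t$, and*
$$
\|y_u(t)\|_{L^1(I)}\le\|u\|_{L^1(I')},\qquad \|y_u(t')-y_u(t)\|_{L^1(I)}\le2\,\frac{t'-t}{t}\,\|u\|_{L^1(I')}.
$$

*Proof.* The first claim follows from $y_u=(x-\xi)/t$ and the monotonicity of $\xi$.

The primitive of $u\mathbf 1_{I'}$ is constant on each side of $I'$, so its feet for $x\in I$ also lie in $I'$. Hence we may replace $u$ by $u\mathbf 1_{I'}$ without changing $y_u$ on $I\times(0,T]$. Contraction gives the second claim.

With $k=t'/t$, formula (2) gives $y_{ku}(t)=k\,y_u(t')$. Therefore
$$
\|y_u(t')-y_u(t)\|_{L^1}\le\|y_{ku}(t)-y_u(t)\|_{L^1}+(k-1)\|y_u(t')\|_{L^1}\le2(k-1)\|u\|_{L^1}.\qquad\square
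$$

Let $\psi$ be the piecewise affine interpolant of the values $0,1,-1,0$ at $0,\frac14,\frac34,1$, extended by zero. A *tooth* of height $A$ and width $s$ is a function $A\psi((\cdot-x_0)/s)$ whose base $[x_0,x_0+s]$ lies in $\overline\Omega$. Its primitive is nonnegative and vanishes outside the base. The tooth is *aligned* if $x_0$ and $s$ are multiples of $h$.

**Lemma 2.** *(a) Let $u_1,\dots,u_m$ have nonnegative primitives that vanish outside intervals $B_1,\dots,B_m$ with disjoint interiors. Then $y_{u_k}$ vanishes outside $B_k$, $|y_{u_k}|\le|B_k|/t$, and $y_{\sum u_k}=\sum y_{u_k}$.*

*(b) A tooth $\phi$ satisfies $\|\mathcal G(\phi)\|^2\le2As^2$. If $32h\le s\le A\le1$, then also $\|\mathcal G(\phi)\|^2\ge cAs^2$.*

*Proof.* (a) Consider either $u_k$ or the sum. If $x\in B_k$, a point $\xi\notin B_k$ gives a larger value in (2) than the endpoint of $B_k$ on the same side. Wherever the primitive vanishes, $\xi=x$ is the only foot. The claims follow.

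(b) By (a) and Jensen's inequality,
$$
\|\mathcal G(\phi)\|^2\le s\int_0^\infty\min\{A,s/t\}^2\,dt=2As^2 .
$$
For $t\le s/(16A)$, feet lie within $s/16$ of $x$. Since $\psi\ge\frac12$ on $[\frac18,\frac38]$, we then have $y_\phi\ge A/2$ on a fixed interval of length $s/8$. Hence $\mathcal G(\phi)\ge A/2$ on an index set of size at least $\frac s{16}\cdot\frac s{32A}$. $\square$

### 3.2. Correlation with the noise

Let $\mathcal S$ consist of all index rectangles and all discrete parallelograms
$$
\{(i,j):\ t_j\le T,\ I_i\subset[b+at_j-\rho,\ b+at_j+\rho]\}, \tag{5}
$$
where $b,\rho,T\in[0,1]$ and $a\in[-1,1]$ are multiples of $h$. There are at most $25n^4$ such sets. Put $\tau=4\varepsilon\sqrt L$. By the Gaussian tail bound, the event
$$
\mathcal E=\big\{|\langle\eta,\mathbf 1_S\rangle|\le\tau|S|^{1/2}\ \text{ for all }S\in\mathcal S\big\}
$$
has probability at least $1-25n^{-4}$.

For an array $g$, define
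$$
V_x(g)=h\sum_{i<n,\,j}|g_{i+1,j}-g_{ij}|,\qquad V_t(g)=|g|_1+h\sum_{i,\,j<n}|g_{i,j+1}-g_{ij}|.
$$
For arrays of cell averages, Lemma 1 controls these quantities, since $\sum_{j\le n}1/j\le2L$. Namely, the cells of $I\times(0,T]$ contribute at most $C|I'|L$ to $V_x(\mathcal G(u))$, and at most $C\|u\|_{L^1(I')}L$ to $V_t(\mathcal G(u))$.

The next lemma is an anisotropic version of a bound familiar from two-dimensional TV denoising [11].

**Lemma 3.** *On $\mathcal E$, for every array $g$ and every $\kappa\in[h,1]$,*
$$
|\langle\eta,g\rangle|\le C\varepsilon L^{3/2}\big(\kappa^{1/2}V_x(g)+\kappa^{-1/2}V_t(g)\big).
$$

*Proof.* We may assume that $\kappa$ is a power of two. For $0\le k\le\log_2n$, let $E_k$ average over dyadic rectangles of duration $2^{-k}$ and width $\max\{\kappa2^{-k},h\}$. These partitions are nested, and the last $E_k$ is the identity. Thus
$$
\langle\eta,g\rangle=\langle E_0\eta,g\rangle+\sum_{0\le k<\log_2n}\langle E_{k+1}\eta,\,g-E_kg\rangle .
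$$
On $\mathcal E$, every entry of $E_k\eta$ has modulus at most $\tau\kappa^{-1/2}2^k$. The one-dimensional Poincaré inequality in each variable gives
$$
|g-E_kg|_1\le2^{-k}\big(\kappa V_x(g)+V_t(g)\big),
$$
since no spatial averaging takes place when the width is $h$. Summing over $k$ gives the result. $\square$

## 4. Optimal reconstruction rates

This section determines the best accuracy that a method can guarantee on $\mathcal U_M$.

### 4.1. Lower bound for arbitrary methods

**Theorem 1.** *Let $M\ge4$ and $1\le p<\infty$. For large $n$ and every estimator $\hat u=\hat u(z)$, there is $u^\dagger\in\mathcal U_M$ such that*
$$
\mathbb P\big(\|\hat u-u^\dagger\|_{L^p}\ge c\,\varepsilon^{\min\{2/3,\,1/p\}}\big)\ge c .
$$

*Proof.* The Kullback–Leibler divergence between the laws of the data for $u_1$ and $u_2$ is $\|\mathcal G(u_1)-\mathcal G(u_2)\|^2/(2\varepsilon^2)$.

We use Assouad's lemma [16, Theorem 2.12]: if laws are indexed by $\{0,1\}^m$ and neighbors have divergence at most $8$, then every estimator of the index has expected Hamming error at least $e^{-8}m/4$ at some index. Since this error never exceeds $m$, it is at least $cm$ with probability at least $c$. We apply this to the index of the hypothesis nearest to $\hat u$.

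First take $m=1$, with hypotheses $0$ and a tooth of height $1$ and width $\varepsilon$. By Lemma 2 the divergence is at most $1$. The $L^p$ distance is at least $\frac12\varepsilon^{1/p}$, which gives the bound $c\varepsilon^{1/p}$.

Next let $s=h\lceil\varepsilon^{2/3}/h\rceil\le2\varepsilon^{2/3}$. Take $m=\lfloor1/s\rfloor$ adjacent aligned teeth of height and width $s$, and consider all their subsums. These belong to $\mathcal U_4$. By Lemma 2, neighbors have divergence at most $s^3/\varepsilon^2\le8$. The $L^1$ distance between two subsums is $s^2/2$ times their Hamming distance. This gives the bound $c\varepsilon^{2/3}$ in $L^1$, and hence in $L^p$. $\square$

**Remark 1.** The first tooth covers about $\sigma$ cells. For large $\sigma$ it is well resolved by the grid, and it escapes detection because it is dissipated by a shock.

### 4.2. A multiscale constrained problem

We keep the regularizer and change the fidelity term:
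$$
\left\{\begin{array}{l}
\min\ \mathcal R_{1,1}(u)\\
\text{subject to: }\ |u|\le1,\quad|\langle\mathcal G(u)-z,\mathbf 1_S\rangle|\le\tau|S|^{1/2}\ \text{ for all }S\in\mathcal S .
\end{array}\right. \tag{6}
$$
If $|u|\le1$, then for every $w\in BV(\Omega)$,
$$
\|w\|_{L^1}\le\Big|\int_\Omega w\Big|+|Dw|(\Omega)\le2+|Du-w|(\Omega)+|Dw|(\Omega).
$$
Consequently
$$
|Du|(\Omega)\le2\mathcal R_{1,1}(u)+2. \tag{7}
$$
With respect to the $L^1$ norm, $\mathcal G$ is continuous and $\mathcal R_{1,1}$ is lower semicontinuous. By compactness, (6) therefore has a solution whenever it is feasible. Its accuracy follows from a stability estimate.

**Proposition 1.** *Let $u_1,u_2\in\mathcal U_M$ and $\theta\ge h$. Suppose that $|\langle\mathcal G(u_1)-\mathcal G(u_2),\mathbf 1_S\rangle|\le\theta|S|^{1/2}$ for all $S\in\mathcal S$. Then, for every $d>0$,*
$$
\operatorname{meas}\{|u_1-u_2|>d\}\le C(M+1)\,\theta\,d^{-3/2}.
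$$

*Proof.* Let $\mu$ be the measure $|Du_1|+|Du_2|$ on $\Omega$, plus unit masses at $0$ and $1$. Set $\omega(x)=\sup_{\rho>0}\mu([x-\rho,x+\rho])/\rho$. The Hardy–Littlewood inequality gives $\operatorname{meas}\{\omega>\Lambda\}\le C(M+1)/\Lambda$. It thus suffices to prove
$$
|u_1(x_0)-u_2(x_0)|^{3/2}\le C\,\omega(x_0)\,\theta \tag{8}
$$
at every $x_0\in\Omega$ where $\omega=\omega(x_0)$ is finite.

At such a point, $|u_k(\xi\pm)-u_k(x_0)|\le\omega|\xi-x_0|$ for all $\xi\in\mathbb R$, and $\operatorname{dist}(x_0,\partial\Omega)\ge1/\omega$. We insert the foot $\xi=x-ty_{u_k}(x,t)$. For $t\le1/(2\omega)$ this gives
$$
|y_{u_k}(x,t)-u_k(x_0)|\le2\omega\,|x-x_0-tu_k(x_0)|.
$$
Write $d_0=|u_1(x_0)-u_2(x_0)|\le2$ and consider
$$
P=\Big\{0<t\le\frac1{16\omega},\ \ |x-x_0-tu_1(x_0)|\le\frac{d_0}{16\omega}\Big\}\subset\Omega\times(0,1].
$$
On $P$ we have $|y_{u_1}-u_1(x_0)|\le d_0/8$ and $|y_{u_2}-u_2(x_0)|\le d_0/4$. Hence $y_{u_1}-y_{u_2}$ has constant sign and modulus at least $d_0/2$ there.

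If $d_0<96\,\omega h$, then (8) follows from $d_0\le2$ and $h\le\theta$. Otherwise, choose $b$ and $a$ in (5) nearest to $x_0$ and $u_1(x_0)$. Let $T$ and $\rho$ be $1/(16\omega)$ and $d_0/(16\omega)-h$, rounded down to multiples of $h$. The resulting set $S$ only uses cells in $P$, and
$$
|S|\ge\frac{d_0}{16\omega}\cdot\frac1{32\omega}.
$$
The hypothesis gives $\frac{d_0}2|S|\le\theta|S|^{1/2}$, which implies (8). $\square$

**Theorem 2.** *Let $u^\dagger\in\mathcal U_M$, $1\le p<\infty$, and let $n$ be large. With probability at least $1-25n^{-4}$, problem (6) is feasible and each of its solutions satisfies*
$$
\|u-u^\dagger\|_{L^p}\le C_{M,p}\,L\,\varepsilon^{\min\{2/3,\,1/p\}} .
$$

*Proof.* On $\mathcal E$, the function $u^\dagger$ is feasible. Hence $\mathcal R_{1,1}(u)\le M$, and $u\in\mathcal U_{2M+2}$ by (7). Proposition 1 with $\theta=2\tau$ yields
$$
\|u-u^\dagger\|_{L^p}^p\le\int_0^2p\,\zeta^{p-1}\min\{1,\,C_M\tau\zeta^{-3/2}\}\,d\zeta .
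$$
The integral is of order $\tau^{2p/3}$ for $p<3/2$, of order $\tau\log(1/\tau)$ for $p=3/2$, and of order $\tau$ for $p>3/2$. $\square$

## 5. Lower bound for the TGV-regularized problem

We now return to (1). We show first that an accurate minimizer can exist only for small parameters, and then that small parameters lead to fitting the noise. In this section we translate the domain to $\Omega=(-\frac12,\frac12)$ and write $\mathcal R=\mathcal R_{\alpha,\beta}$.

### 5.1. Construction of the initial condition

Fix $1\le p<\infty$ and define
$$
\delta=\varepsilon^{2/(2p+1)}L^{-4},\qquad s=h\lceil(\delta L)^p/h\rceil,\qquad A=\delta L^6,\qquad r=\sqrt\delta .
$$
For large $n$ we have $s\le2(\delta L)^p$ and $h\le\delta$. Since $\varepsilon=\delta^{p+1/2}L^{4p+2}$, we also have
$$
\varepsilon L^2\le s\le A,\qquad A/r\to0,\qquad r\to0,\qquad s\sqrt A\le2\varepsilon L^{-2}. \tag{9}
$$

Let $v$ be the odd continuous function that equals $-\frac12$ on $[s,r]$, vanishes on $[r+s,\infty)$, and is affine on $[0,s]$ and on $[r,r+s]$. It steepens into a shock at the origin. With $K=4000$, put
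$$
\chi(x)=\pm\frac12\sum_{k=0}^{K-1}\psi\Big(\frac{Kx}s-k\Big),\qquad u^\dagger=v+\chi,
$$
where the sign is chosen so that
$$
\int\chi\,(v-u^b)\ge0. \tag{10}
$$
The function $\chi$ is supported in $[0,s]$, with $\int\chi=0$, $\int|\chi|=s/4$ and $\int\chi^2=s/12$. With $M_0=4K$, the function $u^\dagger$ belongs to $\mathcal U_{M_0}$ and has at most $M_0$ affine pieces. Its primitive $U^\dagger$ is nonnegative and vanishes outside $[-2r,2r]$.

We call $u\in BV(\Omega)$ *accurate* if $\|u-u^\dagger\|_{L^p}\le\delta$. Since $\delta\le s^{1/p}/L$, Hölder's inequality then gives
$$
\|u-u^\dagger\|_{L^1}\le\delta,\qquad\int_I|u-u^\dagger|\le\frac{|I|+s}L\quad\text{for every interval }I. \tag{11}
$$

The next lemma limits how much of the noise an accurate function can fit.

**Lemma 4.** *On $\mathcal E$, every accurate $u$ satisfies*
$$
J_o(u)\ge J_o(u^\dagger)-C\varepsilon rL^{5/2},\qquad J_b(u)\ge J_b(u^\dagger)-2\delta,
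$$
*provided that $|u^b|\le1$, which we assume from now on.*

*Proof.* The second inequality follows from convexity and $|u^\dagger-u^b|\le2$. For the first, note that
$$
J_o(u)-J_o(u^\dagger)\ge-\langle\eta,\mathcal G(u)-\mathcal G(u^\dagger)\rangle .
$$
As $u^\dagger$ is itself accurate, it suffices to bound $|\langle\eta,\mathcal G(u)\rangle|$ for accurate $u$.

Let $f=u-u^\dagger$. By (4) and (11), for $t\le1$ the feet of $f$ lie within $\sqrt{2\delta}<2r$ of $x$. Lemma 1 gives $V_x(\mathcal G(f))\le CL$ and $V_t(\mathcal G(f))\le C\delta L$. By Lemma 3 with $\kappa=\delta$,
$$
|\langle\eta,\mathcal G(f)\rangle|\le C\varepsilon rL^{5/2}.
$$

If $|x|\ge2r$, then $U^\dagger(x)=0\le U^\dagger(\xi)$, so (4) shows that the feet of $u$ also lie within $2r$ of $x$. Hence $Y_u=Y_f$ for $|x|\ge4r$. By monotonicity of the feet, Lemma 1 applies to both $u$ and $f$ with $I=[-5r,5r]$ and $I'=[-7r,7r]$. Both functions have $L^1$ norm at most $Cr$. Thus $g=\mathcal G(u)-\mathcal G(f)$ satisfies $V_x(g)+V_t(g)\le CrL$. Lemma 3 with $\kappa=1$ completes the proof. $\square$

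### 5.2. Removing the oscillation

Let $u$ be accurate. For each integer $|k|\le r/s$, use (11) to choose a continuity point $x_k\in((2k-1)s,2ks)$ of $u$ with $|u(x_k)-v(x_k)|\le2/L$. The intervals $\Delta_k=(x_k,x_{k+1})$ have lengths between $s$ and $3s$, and $\Delta_0$ contains $[0,s]$.

On each $\overline{\Delta_k}$, let $q$ be the continuous function that is affine on both halves and has the same endpoint values and the same mean as $u-v$. By (11) and $\int\chi=0$, this mean has modulus at most $2/L$. Hence $|q|\le6/L$.

Put $\bar u=v+q$. For large $n$ we have $|\bar u|\le1$ and $|\bar u'|\le3/s$, and $\bar u$ has at most four affine pieces on each $\Delta_k$. Therefore
$$
\int_{\Delta_k}|\bar u'|\le9,\qquad|D(\bar u'\mathbf 1_{\Delta_k})|(\mathbb R)\le\frac{24}s. \tag{12}
$$

**Definition 2.** Let $k\le0\le l$ and $\Delta=(x_k,x_{l+1})$. The function $\tilde u$ that equals $\bar u$ on $\Delta$ and $u$ elsewhere is a *flattening* of $u$ of length $m=l-k+1$.

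A flattening has no jumps at the endpoints of $\Delta$, and it is admissible if $u$ is. Its primitive $\tilde U$ agrees with $U$ at the nodes and outside $\Delta$. Consequently
$$
|\tilde U-U|\le s/4+Cs/L\le s. \tag{13}
$$

We show first that the misfit hardly notices a flattening. The summation by parts below has a continuous counterpart in [18, Section II.A].

**Lemma 5.** *On $\mathcal E$, a flattening of length $m\le r/(123s)$ of an accurate $u$ satisfies*
$$
J_o(\tilde u)\le J_o(u)+Cms^2L,\qquad J_b(\tilde u)\le J_b(u)-\frac s{24}+\frac{Cms}L .
$$

*Proof.* Let $\ell=3ms$, so that $\Delta\subset[-\ell,\ell]$ and $41\ell\le r$. By (11) and (13), each $W\in\{U,\tilde U,U^\dagger\}$ satisfies
$$
\Big|W(x')-W(x)-\int_x^{x'}v\Big|\le\frac{|x'-x|}L+3s. \tag{14}
$$

Suppose that $\xi\in[-\ell,\ell]$ is a foot of $(x,t)$ for $W$. We compare it with $\xi\pm d$, where $d=40\ell$. Using (14) and the form of $v$, we obtain
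$$
-\frac{d^2}t\le W(\xi+d)-2W(\xi)+W(\xi-d)\le-d+4\ell+\frac{2d}L+6s\le-\frac d2 .
$$
Thus $t\le80\ell$.

By (4) and (14), every foot satisfies $(x-\xi)^2\le2t(|x-\xi|+3s)$. Hence $|x-\xi|\le200\ell$ whenever $t\le81\ell$. It follows that points outside $[-201\ell,201\ell]\times(0,80\ell]$ have no foot in $[-\ell,\ell]$. The function $Z=Y_{\tilde u}-Y_u$ therefore vanishes outside this box, and $|Z|\le s$ by (13).

Lemma 1 applies to all three initial conditions with $I=[-204\ell,204\ell]$, $I'=[-404\ell,404\ell]$ and $T=81\ell$. Their $L^1(I')$ norms are at most $C\ell$. Set
$$
g=\mathcal G(\tilde u)-\mathcal G(u),\qquad f=\mathcal G(\tilde u)+\mathcal G(u)-2\mathcal G(u^\dagger).
$$
Then $J_o(\tilde u)-J_o(u)=\frac12\langle g,f\rangle-\langle\eta,g\rangle$.

Since $V_x(g)+V_t(g)\le C\ell L$, Lemma 3 and (9) give $|\langle\eta,g\rangle|\le C\varepsilon\ell L^{5/2}\le Cs\ell L$.

Moreover, $hg_{ij}$ is the increment of $Z(\cdot,t_j)$ over $I_i$. Summation by parts and the variation bound of Lemma 1 give $|h\sum_ig_{ij}f_{ij}|\le Cs\ell/t_j$. Hence $|\langle g,f\rangle|\le Cs\ell L$, which proves the first inequality.

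For the second, $|q|\le6/L$ gives
$$
\int_\Delta(\bar u-u^b)^2\le\int_\Delta(v-u^b)^2+\frac{Cms}L .
$$
On the other hand, convexity, (11) and (10) give
$$
\int_\Delta(u-u^b)^2\ge\int_\Delta(u^\dagger-u^b)^2-\frac{Cms}L\ge\int_\Delta(v-u^b)^2+\frac s{12}-\frac{Cms}L .\qquad\square
$$

The strength of the regularizer at scale $s$ is measured by
$$
\lambda=\min\{\alpha,\,2\beta/s\}.
$$
Flattening on $\Delta_0$ alone need not decrease $\mathcal R$, because the field $w$ in (3) may be large on a long interval. In that case we flatten the whole interval, and the gain is proportional to its length.

**Lemma 6.** *Let $u$ be accurate.*

*(a) The flattening of length one satisfies $\mathcal R(\tilde u)\le\mathcal R(u)+15\lambda$.*

*(b) If $\mathcal R(u)\le\lambda r/s$, there is a flattening, of some length $m\ge1$, with $\mathcal R(\tilde u)\le\mathcal R(u)-\lambda m$.*

*Proof.* Choose a Lipschitz $w$ for which the expression in (3) is at most $\mathcal R(u)+\lambda$. We call the measure $\alpha|Du-w|+\beta|Dw|$ the cost of the pair $(u,w)$.

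Let $a_k$ be a value of $w$ of least modulus on $\overline{\Delta_k}$. If $a_k\ne0$, then $w$ has constant sign there. Since $|u|\le1$ at the nodes,
$$
|Du-w|(\Delta_k)\ge|\Delta_k|\,|a_k|-2. \tag{15}
$$

Consider a flattening on $\Delta$, and let $w_-,w_+$ be the values of $w$ at the endpoints of $\Delta$. Given $a\in\mathbb R$, define $\tilde w=w$ outside $\Delta$. On $\Delta$, put $\tilde w=a$ if $\lambda=\alpha$, and $\tilde w=\bar u'$ otherwise. By (12), in both cases the cost of $(\tilde u,\tilde w)$ on $\overline\Delta$ is at most
$$
\beta\big(|w_--a|+|w_+-a|\big)+\lambda\big(12m+|\Delta|\,|a|\big). \tag{16}
$$
In the second case we have used $2\beta|a|=\lambda s|a|$. The cost outside $\overline\Delta$ is unchanged.

For (a), take $a=a_0$. Then $|Dw|(\Delta_0)\ge|w_--a|+|w_+-a|$, so by (15) and (16) the cost increases by at most $14\lambda$.

For (b), it suffices to lower the cost by $\lambda(m+1)$. We distinguish two cases.

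**Case $s|a_0|\ge100$.** Call $\Delta_k$ *steep* if $s|a_k|>50$. By (15), $\alpha|Du-w|(\Delta_k)\ge48\lambda$ for each steep interval. There are thus at most $(r/s+1)/48$ of them, so non-steep intervals exist on both sides of $\Delta_0$.

Let $\Delta_k$ and $\Delta_l$, with $k<0<l$, be the nearest ones. We flatten on $\Delta=(x_k,x_{l+1})$, so that $m\ge3$. The function $w$ takes the values $w_-,a_k,a_0,a_l,w_+$ in this order. Moreover $|a_0-a_k|\ge|a_k|$ and $|a_0-a_l|\ge|a_l|$. Therefore $|Dw|(\Delta)\ge|w_-|+|w_+|$.

By (16) with $a=0$, the cost decreases by at least
$$
48\lambda(m-2)-12\lambda m\ge4\lambda m .
$$

**Case $s|a_0|<100$.** We flatten on $\Delta_0$ and take $a=a_0=w(x_*)$, with $x_*\in\overline{\Delta_0}$. Put
$$
X=|Dw|(\Delta_0)-|w_--a|-|w_+-a|\ge0 .
$$
By (16), the cost decreases by at least
$$
\lambda\big(|Du-w|(\Delta_0)+sX/2-312\big). \tag{17}
$$

The point $x_*$ divides $\overline{\Delta_0}$ into two intervals. One of them, $\Delta'$, contains the bases of at least $K/2-1$ teeth of $\chi$. Suppose that $w\ge a$ at the outer endpoint of $\Delta'$. Then $w\ge a-X/2$ throughout $\Delta'$, because a value $a-\zeta$ with $\zeta>0$ forces $X\ge2\zeta$.

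On $[0,1]$, the function $x\mapsto u^\dagger(sx)$ is one of two fixed continuous profiles. Each has a rise and a drop of at least $\frac13$ within every tooth. By (11), $u(s\,\cdot)$ is within $2/L$ of this profile in $L^1(0,1)$. So for large $n$, the function $u$ has within every tooth both a rise and a drop of at least $\frac14$ between continuity points.

We integrate $w-Du$ over one drop in each tooth contained in $\Delta'$. These intervals are disjoint and have total length at most $s$. This gives
$$
|Du-w|(\Delta_0)\ge\tfrac14(K/2-1)-s|a|-sX/2 .
$$
If instead $w\le a$ at the outer endpoint, then $w\le a+X/2$ on $\Delta'$, and the rises give the same bound. Thus (17) is at least $\lambda(K/8-413)\ge2\lambda$. $\square$

**Proposition 2.** *On $\mathcal E$, if $J$ has an accurate approximate minimizer, then $\lambda+\nu s\le Cs^2L$.*

*Proof.* Let $u$ be such a minimizer. Comparing it with its flattening of length one, Lemmas 5 and 6(a) give
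$$
\nu s/48\le15\lambda+Cs^2L+\varepsilon^2 .
$$
If $\lambda\le s^2L$ we are done. We may therefore assume that $\lambda>s^2L$, and then $\nu s\le C\lambda$.

Taking $w=0$ or $w=f'$ in (3), we see that a continuous piecewise affine $f$ satisfies
$$
\mathcal R(f)\le\lambda\big(|Df|(\Omega)+s|Df'|(\Omega)\big). \tag{18}
$$
In particular $\mathcal R(u^\dagger)\le C\lambda$. From $J(u)\le J(u^\dagger)+\varepsilon^2$ and Lemma 4,
$$
\mathcal R(u)\le C\lambda+C\varepsilon rL^{5/2}+2\nu\delta+\varepsilon^2\le C\,\frac{\lambda r}s\Big(\frac sr+\frac{\varepsilon L^{3/2}}s+r\Big).
$$
By (9), the last bracket tends to zero. Hence Lemma 6(b) applies. The flattening it provides has length $m\le\mathcal R(u)/\lambda\le r/(123s)$, so Lemma 5 applies as well. The inequality $J(u)\le J(\tilde u)+\varepsilon^2$ now gives
$$
\lambda m\le Cms^2L+\frac{C\nu ms}L+\varepsilon^2\le Cms^2L+\frac{C\lambda m}L .
$$
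For large $n$ this implies $\lambda\le Cs^2L$. $\square$

### 5.3. Suboptimality for all parameters

It remains to exhibit a function whose cost is lower than that of every accurate one. Locating a least squares estimator by a comparison of this kind is in the spirit of [5].

**Theorem 3.** *There is an absolute constant $M_0$ with the following property. In the model of Section 2, let $1\le p<\infty$, $n\ge n_0(p)$ and $|u^b|\le1$. Then there is a continuous $u^\dagger\in\mathcal U_{M_0}$ with at most $M_0$ affine pieces such that, with probability at least $1-1/n$,*
$$
\|u-u^\dagger\|_{L^p}>\frac{\varepsilon^{2/(2p+1)}}{(\log n)^4}
$$
*simultaneously for all $\alpha,\beta>0$, all $\nu\ge0$ and all approximate minimizers $u$ of $J$.*

*Proof.* Take $u^\dagger$ from Section 5.1. Place $\lfloor1/(4s)\rfloor$ adjacent aligned teeth $\phi_k$ of height $A$ and width $s$ in $[-\frac12,-\frac14]$. By Lemma 2 and (9), the arrays $g_k=\mathcal G(\phi_k)$ have disjoint supports and a common norm $\gamma$, with
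$$
cs\sqrt A\le\gamma\le s\sqrt{2A}\le\varepsilon .
$$
The variables $\langle\eta,g_k\rangle/(\varepsilon\gamma)$ are independent standard Gaussians, and each exceeds $1$ with probability more than $0.15$. Let $\mathcal E'$ be the event that at least $1/(40s)$ of them do. By Hoeffding's inequality, $\mathbb P(\mathcal E')\ge1-e^{-c/s}$. Since $s\le2n^{-1/3}$, the event $\mathcal E\cap\mathcal E'$ has probability at least $1-1/n$. It does not depend on the parameters.

On this event, let $\phi$ be the sum of the teeth whose variable exceeds $1$. Then $u^\dagger+\phi$ is admissible. By Lemma 2(a), summing over these teeth,
$$
J_o(u^\dagger+\phi)-J_o(u^\dagger)=\sum\Big(\frac{\gamma^2}2-\langle\eta,g_k\rangle\Big)\le-\frac{\varepsilon\gamma}{80s}\le-c\,\varepsilon\sqrt A .
$$
Also $J_b(u^\dagger+\phi)\le J_b(u^\dagger)+CA$. By (18) and $s\le A$, we have $\mathcal R(u^\dagger+\phi)\le C\lambda A/s$.

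Suppose that for some parameters there is an accurate approximate minimizer $u$. By Proposition 2, $\lambda+\nu s\le Cs^2L$. Hence
$$
J(u^\dagger+\phi)\le J_o(u^\dagger)+\nu J_b(u^\dagger)-c\,\varepsilon\sqrt A+CAsL .
$$
By Lemma 4 and $\delta\le A$,
$$
J(u)\ge J_o(u^\dagger)+\nu J_b(u^\dagger)-C\varepsilon rL^{5/2}-CAsL .
$$
We insert both bounds in $J(u)\le J(u^\dagger+\phi)+\varepsilon^2$ and divide by $\varepsilon\sqrt A$. Using (9) and $\sqrt A=rL^3$, we find
$$
c\le\frac{CLs\sqrt A}\varepsilon+\frac{CrL^{5/2}}{\sqrt A}+\frac\varepsilon{\sqrt A}\le\frac CL+\frac C{\sqrt L}+\sqrt A .
$$
The right-hand side tends to zero, which is a contradiction. $\square$

**Remark 2.** Theorem 3 also holds for the TV regularizer $\alpha|Du|(\Omega)$. The proof is the same, with $\lambda=\alpha$ and $w=\tilde w=0$.

**Remark 3.** For every $p>1$ we have $2/(2p+1)<\min\{2/3,1/p\}$. Theorems 2 and 3 therefore separate problems (1) and (6) by a power of the noise level on the same class $\mathcal U_{M_0}$. The separation persists if the constraint $|u|\le1$ is imposed in (1). The exponent in Theorem 2 is optimal by Theorem 1. We have not proved that (1) attains the exponent $2/(2p+1)$, and we make no claim about the computational cost of the nonconvex problem (6).
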